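\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wM}{\widetilde M}
\newcommand{\nq}[1]{\|#1\|_{(q)}}

\title{Greedy Feature Elimination in Nonlinear SVMs\\ Becomes Random Selection When Data Are Abundant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive feature elimination (RFE) and related greedy algorithms are a standard way to train a nonlinear Support Vector Machine (SVM) on a prescribed number of features. We prove that adding data can turn them into random selection. We consider $m=n^a$ uniform points of $\{-1,1\}^n$, labelled by a noisy Boolean function of degree $k$ in a fixed number of features. The kernel is Gaussian or polynomial of sufficient degree. The loss is the hinge loss with a large enough fixed cost, or the squared hinge loss with any fixed cost. For every non-integer $a>k$, the SVM attains the Bayes error. Our first contribution is a sharp threshold for its RFE ranking at $a=2k+3/2$. Below it, the features in the terms of degree $k$ outrank all irrelevant features. Above it, the ranks of the relevant features are asymptotically uniform. Our second and main contribution concerns the whole algorithm, retrained on the same sample after each removal. For $a>2k+50$, over any fixed fraction of the features, its elimination order is asymptotically uniform in total variation until a relevant feature is lost. The submodular greedy algorithm with fixed dual variables returns an asymptotically uniform subset, although exact maximization of the same set function finds all the relevant features.
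\end{abstract}

\section{Introduction}

Feature selection is meant to reveal which variables a classifier needs. For nonlinear \emph{Support Vector Machines} (SVMs), finding the best subset of a given size is a hard mixed-integer problem, so it is usually approached greedily. The best-known method is \emph{recursive feature elimination} (RFE)~\cite{guyon}. It trains the SVM, measures how the dual objective changes when each feature is masked, removes one feature, and repeats.

D'Onofrio, Faenza and Palagi~\cite{dfp} recently gave this approach a combinatorial basis. For polynomial kernels and fixed dual variables, they show that the quadratic part of the dual objective is a monotone supermodular function of the feature set. Greedy removal thereby becomes an algorithm for submodular maximization.

In this paper we ask whether such greedy rules find the features on which the label depends. One would expect a positive answer when the features are independent, the signal is strong, the sample is large and the SVM predicts optimally. We show that the answer is negative in precisely this situation, and we find the sample size at which the ranking breaks down.

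\subsection{Related work}

Aksu et al.~\cite{aksu} observed that the RFE criterion need not agree with margin maximization. Dasgupta, Goldberg and Kosorok~\cite{dgk} replaced it by the change in the regularized risk after retraining, and proved consistency of the modified algorithm in fixed and moderately growing dimension. Their result does not cover the original criterion. Liu and Ruan~\cite{liuruan} constructed distributions on which maximizing a kernel dependence measure misses relevant features. The failure studied here is of a different kind: it occurs for independent features, and the same criterion succeeds on a smaller sample.

The closest analysis is that of Zhu, Davis, Drusvyatskiy and Fazel~\cite{zhu}, continued for multi-index models in~\cite{zhu2}. They prove that kernel ridge regression with $n^a$ samples can detect relevant coordinates. Their score combines gradients of the predictor with a derivative of its squared norm, which is an infinitesimal version of the RFE criterion. On our scale their error term has order $m/n$. The RFE ranking is decided by fluctuations smaller than $\sqrt m$, which we identify. Their iterative algorithm also uses a fresh sample in each round, whereas we follow a linear number of rounds on one sample.

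Our proofs borrow several ideas. The splitting of a kernel matrix into a low-degree part and a multiple of the identity comes from~\cite{gmmm,mmm}. The coincidence of the SVM with the minimum-norm interpolant, and its leave-one-out characterization, come from~\cite{muthu,hmx}; see~\cite{kaushik} for kernels. Our Gaussian approximation follows the interpolation method of~\cite{cck}, applied to quadratic forms in~\cite{koike}. The use of random perturbations to control adaptive reuse of a sample comes from differential privacy~\cite{dwork}.

\subsection{Contribution}

We first show that the RFE ranking has a sharp threshold, beyond which it loses the relevant features (Theorem~\ref{thm:rank}). For example, let the label be the first feature, flipped with probability $0.1$, and let $m=n^a$ with $a$ not an integer. That feature is ranked first when $1<a<3.5$. Its rank is asymptotically uniform when $a>3.5$. The classifier is asymptotically Bayes optimal in both cases.

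Our main result determines the law of the elimination sequence itself (Theorem~\ref{thm:run}). For $a>2k+50$, both RFE and the greedy algorithm of~\cite{dfp} remove features as a uniformly random ordering would. To our knowledge, neither the threshold nor this limit law was known. We also show that the failure is due to the greedy criterion: exact optimization over subsets, or retraining before scoring, identifies the relevant features from the same data (Proposition~\ref{prop:pos}).

\bigskip
Section~\ref{sec:model} introduces the algorithms and the data model. Section~\ref{sec:rank} treats the ranking and Section~\ref{sec:run} the elimination process. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Greedy feature elimination for nonlinear SVMs}\label{sec:model}

\subsection{The dual problem on a subset of features}

Let $(x^i,y^i)\in\{-1,1\}^n\times\{-1,1\}$, $i\in[m]$, be the sample. For $S\subseteq[n]$ we use one of the kernels
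\[
\mathcal K_S(x,z)=\exp\bigl(-\gamma\|x_S-z_S\|^2/n\bigr)
\qquad\text{or}\qquad
\mathcal K_S(x,z)=\bigl(c_0+\gamma\langle x_S,z_S\rangle/n\bigr)^d ,
\]
with fixed $\gamma,c_0>0$ and $d\in\mathbb N$. The factor $1/n$ is the usual scaling for standardized features. Fix $\kappa\ge0$ and $C\in(0,\infty]$, and put $K_S=\kappa I+[\mathcal K_S(x^i,x^h)]_{i,h}$. In the signed variables $u_i=y^i\alpha_i$, the dual SVM problem is
\begin{equation}\label{eq:svm}
V(S)=\max\bigl\{\,y^\top u-\tfrac12u^\top K_Su\;:\;\one^\top u=0,\ \ 0\le y^iu_i\le C\ \ \forall i\,\bigr\}.
\end{equation}
The case $\kappa=0$ is the usual hinge-loss SVM, with a hard margin if $C=\infty$. The case $\kappa>0$, $C=\infty$ is the SVM with squared hinge loss and cost $1/(2\kappa)$.

Both kernels are power series $\sum_\ell\gamma_\ell(\langle x_S,z_S\rangle/n)^\ell$ with $\gamma_\ell\ge0$. For the Gaussian kernel, $\gamma_\ell=e^{-2\gamma t}(2\gamma)^\ell/\ell!$ with $t=|S|/n$. We set
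\[
\tau(t,b)=\kappa+\sum_{\ell>b}\gamma_\ell\,t^\ell .
\]
For the Gaussian kernel this equals $\kappa+\Pr(\mathrm{Poisson}(2\gamma t)>b)$. In both cases $\tau$ is nondecreasing in $t$ and nonincreasing in $b$.

\subsection{Elimination rules}

Let $F_u(S)=u^\top K_Su$. The \emph{score} of $j\in S$ is $F_u(S)-F_u(S\setminus\{j\})$. Each of the following rules starts from $S=[n]$ and removes one feature at a time until $B$ remain. The names \texttt{RFE1} and \texttt{RFE2} are taken from~\cite{dfp}.
\begin{itemize}
\item \texttt{RFE1}, the kernel algorithm of~\cite{guyon}, solves~\eqref{eq:svm} on the current set and removes a feature of smallest score.
\item \texttt{Greedy} does the same, but keeps $u$ fixed at the solution for $[n]$.
\item \texttt{RFE2} retrains for every candidate and removes a feature minimizing $V(S\setminus\{j\})$.
\end{itemize}

\begin{remark}\label{rem:sign}
The model in~\cite{dfp} minimizes the negative of the objective in~\eqref{eq:svm} jointly over $u$ and $S$. This amounts to maximizing $V(S)$, the regularized training loss, and its greedy rules accordingly remove a feature of \emph{largest} score. With that orientation, \texttt{Greedy} is the ``$\alpha$-start'' of~\cite{dfp}, computed there by \texttt{Lazy Greedy}. We follow the orientation of~\cite{guyon}, which aims at small $V$ and large $F_u$. Theorem~\ref{thm:run} holds for both.
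\end{remark}

\subsection{The data model}

The samples are independent, $x$ is uniform on $\{-1,1\}^n$, and $y$ equals $f(x)$ flipped independently with a fixed probability $\rho\in(0,\frac12)$. Here $f$ is a fixed nonconstant function with values $\pm1$. It depends on exactly the $r$ features of a set $R$, which we call \emph{relevant}. Write $f=\sum_{T\subseteq R}\hat f(T)\chi_T$, where $\chi_T(x)=\prod_{j\in T}x_j$, and let $k$ be its degree.

Throughout, $m=\lfloor n^a\rfloor$ for a fixed non-integer $a>k$, and $n\to\infty$. For the polynomial kernel we assume $d>a$.

\section{A sharp threshold for the ranking}\label{sec:rank}

In this section $u$ solves~\eqref{eq:svm} on all $n$ features. The \emph{normalized rank} of a feature is the fraction of features with a smaller score.

\begin{theorem}\label{thm:rank}
Suppose that $C>2/\tau(1,a)$.
\begin{enumerate}
\item[(i)] If $a<2k+3/2$, then with probability tending to one every feature that occurs in a degree-$k$ term of $f$ has a larger score than all irrelevant features.
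\item[(ii)] If $a>2k+3/2$, then the normalized ranks of the relevant features converge in distribution to $r$ independent uniform variables on $[0,1]$.
\end{enumerate}
\end{theorem}

The condition on $C$ always holds for the hard margin and for the squared hinge loss. For the Gaussian kernel with hinge loss, it holds for any $C>2$ once $\gamma$ is large enough.

The threshold has the following origin. A term of degree $k$ contributes about $n^k$ to the score of its features, and this does not grow with $m$ once the term has been learned. The SVM also fits the flipped labels, which adds a common amount to all scores, with fluctuations of order
\begin{equation}\label{eq:sigma}
\sigma=\frac{n^{(3p-1)/2}}{m}+\frac{m}{n^{(p+2)/2}},\qquad p=\lfloor a\rfloor .
\end{equation}
These overtake $n^k$ at $a=2k+3/2$. The next proposition shows that the trained machine nevertheless retains the information that the ranking loses.

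\begin{proposition}\label{prop:pos}
Suppose that $C>2/\tau(1,a)$. With probability tending to one:
\begin{enumerate}
\item[(i)] the SVM has test error $\rho+o(1)$;
\item[(ii)] $V([n]\setminus\{j\})>V([n]\setminus\{l\})$ for all $j\in R$ and $l\notin R$, so the ranking of \texttt{RFE2} puts $R$ on top;
\item[(iii)] if $a>2k$ and $B\ge r$ is fixed, every maximizer of $F_u(S)$ over $|S|=B$ contains $R$.
\end{enumerate}
\end{proposition}

\section{The law of the elimination process}\label{sec:run}

Theorem~\ref{thm:rank} describes one step. After that step, the current set depends on the data, and retraining might gradually amplify the signal. Our main result shows that it does not.

\begin{theorem}\label{thm:run}
Let $a>2k+50$ and $B=\lceil\delta n\rceil$, with $\delta\in(0,1)$ fixed. Suppose that $\tau(\delta,2a)>0$ and $C>2/\tau(\delta,2a)$. For each of the following algorithms, in either orientation, the sample can be coupled with a uniformly random ordering $\pi$ of $[n]$ so that, with probability tending to one:
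\begin{enumerate}
\item[(i)] \texttt{Greedy} removes $\pi_1,\dots,\pi_{n-B}$, in this order;
\item[(ii)] \texttt{RFE1} removes $\pi_1,\pi_2,\dots$, in this order, up to and including the first relevant feature, or until $B$ features remain.
\end{enumerate}
\end{theorem}

The condition $\tau(\delta,2a)>0$ is automatic, except for the polynomial kernel with $\kappa=0$, where it means $d>2a$.

Thus the output of \texttt{Greedy} is within $o(1)$, in total variation, of a uniformly random subset of size $B$. Both algorithms keep all of $R$ with probability $\delta^r+o(1)$. For the hard margin and the squared hinge loss we may let $\delta\downarrow0$. With any budget $B=o(n)$, they then lose a relevant feature with probability tending to one. If $f$ is a single feature or a parity, no classifier on the selected features then does better than a coin toss. By Proposition~\ref{prop:pos}(iii), for fixed $B\ge r$ the exact maximizer of the function used by \texttt{Greedy} contains $R$.

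The difficulty in the proof is that estimates for a fixed set do not hold for all sets at once. For instance, two sample points coincide on a suitable set of about $n/2$ features. We therefore perturb the scores slightly, which makes the run insensitive to any two samples and keeps it away from such sets. We then approximate all the exponentially many scores by one Gaussian process. A symmetry argument shows that each step has fresh randomness, whatever the earlier steps revealed. Near ties are therefore rare, and the perturbation can be removed.

\section{Conclusion}\label{sec:concl}

We have shown that fitting label noise, although harmless for prediction, can make greedy feature elimination behave like random selection. The ranking breaks down at $n^{2k+3/2}$ samples, and beyond $n^{2k+50}$ samples the elimination order itself is asymptotically uniform. This gives a statistical reason to retrain before scoring, or to optimize over subsets, as the more elaborate procedures of~\cite{dfp} do.

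The results are asymptotic and concern uniform binary features and a fixed cost. We have not optimized the constant $50$, and we do not know whether it can be lowered to $3/2$. Integer exponents, the hinge loss with a small cost, and costs that decrease with $m$ are not covered.

\appendix
\section{Appendix}

\subsection{Notation and preliminary observations}

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $n^{-\omega(1)}$. We write $Y\prec b$ if, for each fixed $e>0$, $|Y|\le n^eb$ w.o.p. Both notions survive union bounds over polynomially many events. The symbol $\epsilon$ denotes a quantity $n^{-\Omega(1)}$ that may change from line to line. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A function on the cube also denotes the vector of its values on the sample, and $X=(x^i)_{i\in[m]}$.

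Put $\theta=1-2\rho$, $v=1-\theta^2$ and $\eta=\theta f$. Then $y=\eta+\xi$ with $\xi_i=f(x^i)\zeta_i$, where the $\zeta_i\in\{\pm1-\theta\}$ are i.i.d., independent of $X$, centered and of variance $v$. Note that $n^p/m\le\epsilon$ and $m/n^{p+1}\le\epsilon$, and that $\sqrt m/n\le\epsilon\sigma$ by~\eqref{eq:sigma}.

Besides the inequalities of Hoeffding, McDiarmid and Burkholder, we use three standard results.
\begin{itemize}
\item \emph{Hanson--Wright}~\cite{rv}. If $\xi$ has independent, centered and bounded entries, then $|\xi^\top M\xi-\E\xi^\top M\xi|\lesssim\sqrt t\,\|M\|_F+t\|M\|$ with probability at least $1-2e^{-t}$.
\item \emph{Matrix Bernstein}~\cite{tropp}. Let $Y$ be a sum of independent positive semidefinite matrices of polynomial dimension and norm at most $L$. Then $\|Y-\E Y\|\prec\sqrt{L\|\E Y\|}+L$.
\item \emph{Hypercontractivity}~\cite{od}. For $q\ge2$ we have $\|g\|_{L^q}\le\nq g$, where $\nq g^2=\sum_Tq^{|T|}\hat g(T)^2$. By Markov's inequality, for a random function $g$ independent of $x^i$,
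\begin{equation}\label{eq:hyper}
\nq g\lesssim_q b\ \text{ w.o.p., for every fixed }q\quad\Longrightarrow\quad g(x^i)\prec b .
\end{equation}
\end{itemize}

\begin{observation}\label{obs:walsh}
We have $\mathcal K_S(x,z)=\sum_{T\subseteq S}\lambda_{|S|,|T|}\chi_T(x)\chi_T(z)$, where $\lambda_{s,\ell}=(1+O(1/n))\,\ell!\,\gamma_\ell\,n^{-\ell}$ for fixed $\ell$. Uniformly in $\ell\le s,s'\le n$,
\[
0\le\lambda_{s,\ell}\lesssim(O(1)/n)^\ell,\qquad \lambda_{s,\ell}\lesssim\lambda_{s',\ell}.
\]
Up to a term that does not depend on $j$, the score of $j\in S$ is $u^\top D_{S,j}u$, where
\[
D_{S,j}=\sum_{T:\,j\in T\subseteq S}\lambda_{|S|-1,|T|}\,\chi_T\chi_T^\top\qquad(\lambda_{s-1,s}:=0).
\]
Moreover, $0\preceq D_{S,j}\preceq O(1)K_U$ whenever $S\subseteq U$.
\end{observation}

\begin{proof}
The Gaussian kernel is $\prod_{j\in S}(1-\nu+\nu x_jz_j)$ with $\nu=(1-e^{-4\gamma/n})/2$, so $\lambda_{s,\ell}=(1-\nu)^{s-\ell}\nu^\ell$. For the polynomial kernel, the coefficient of a term of degree $\ell$ in $\langle x_S,z_S\rangle^{\ell+2i}$ is $\ell!$ if $i=0$, and is nonnegative and $O(n^i)$ otherwise. This proves the estimates. Finally, $K_{S\setminus\{j\}}+D_{S,j}$ does not depend on $j$.
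\end{proof}

Let $\tau_0=\tau(1,a)$ in the setting of Section~\ref{sec:rank}, and $\tau_0=\tau(\delta,2a)$ in that of Section~\ref{sec:run}. Call $U\subseteq[n]$ \emph{regular} if $K_U\succeq(\tau_0/2)I$. For such a set, let $H=H_U$ be the pseudoinverse of $\Pi K_U\Pi$, where $\Pi=I-\one\one^\top/m$. Then $\|H\|\le1/\lambda_{\min}(K_U)$, $HK_UH=H$ and $H_{ii}>0$.

For $b\in\R^m$, the vector $u=Hb$ is the unique solution of $K_Uu+b_0\one=b$, $\one^\top u=0$, with $b_0\in\R$. We put $g_b=\sum_iu_i\mathcal K_U(x^i,\cdot)+b_0$. A superscript $(i)$ means that sample $i$ has been deleted; matrices are then padded with zeros.

\begin{observation}\label{obs:loo}
For regular $U$,
\[
(Hb)_i=H_{ii}\bigl(b_i-g_b^{(i)}(x^i)\bigr),\qquad H^{(i)}=H-He_ie_i^\top H/H_{ii}.
\]
If $\lambda_{\min}(K_U)\ge\tau_0-o(1)$ and $\max_i|g_y^{(i)}(x^i)|\le\theta+o(1)$, then $Hy$ is the unique solution of~\eqref{eq:svm} on $U$, and $V(U)=\frac12y^\top Hy$.
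\end{observation}

\begin{proof}
Let $b'$ be $b$ with its $i$th entry replaced by $g_b^{(i)}(x^i)$. Then $H^{(i)}b$ solves the full system for $b'$. Hence $Hb'=H^{(i)}b$ and $(Hb')_i=0$, which gives both identities. Under the last assumptions, $y^i(Hy)_i=H_{ii}(1-y^ig_y^{(i)}(x^i))\in(0,C)$. So the maximizer of the strictly concave objective on $\one^\perp$ is feasible.
\end{proof}

\subsection{Estimates for the trained machine}

The first lemma is of the kind proved in~\cite{gmmm,mmm}. We include a proof because we need overwhelming probability.

\begin{lemma}\label{lem:rmt}
(a) Let $\Psi$ have as columns $O(n^p)$ fixed distinct characters $\chi_T$. Then $\|\Psi^\top\Psi/m-I\|\le\epsilon$ w.o.p.

(b) Let $0\le\mu_T\lesssim(O(1)/n)^{|T|}$. The off-diagonal part $G$ of $\sum_{|T|>p}\mu_T\chi_T\chi_T^\top$ satisfies $\|G\|\le\epsilon$ w.o.p.
\end{lemma}

\begin{proof}
Part (a) follows from matrix Bernstein, since the rows are independent, isotropic and of squared norm $O(n^p)$.

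For (b), put $L=m/n^{p+1}$. Hypercontractivity gives $G_{ih}\prec n^{-(p+1)/2}$, also conditionally on $x^h$. Fix $J\subseteq[m]$ and condition on the points outside $J$. The rows of the block $G_{J,J^c}$ are independent and have squared norm $\prec L$. Their second moment matrix is the restriction of $\sum_{|T|>p}\mu_T^2\chi_T\chi_T^\top$ to $J^c$, whose norm is $\lesssim n^{-p-1}(1+\|G_{J^c,J^c}\|)$. Truncation and matrix Bernstein give $\|G_{J,J^c}\|^2\prec L(1+\|G\|)$.

By Markov's inequality, w.o.p.\ this bound holds for all but an $n^{-\omega(1)}$ fraction of the sets $J$. The remaining blocks have norm $O(m)$. Since $G$ is four times the average of the padded blocks, $\|G\|^2\prec L(1+\|G\|)$. As $L\le\epsilon$, the claim follows.
\end{proof}

For a given $U$, write $\lambda_T=\lambda_{|U|,|T|}$. Let $\Phi$ have the columns $\chi_T$ with $T\subseteq U$ and $|T|\le p$. Let $K^>_U$ be $K_U$ with these terms removed. Its diagonal entries are $\tau(|U|/n,a)+O(1/n)$. Thus, for fixed $U$ and $j$, w.o.p.
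\begin{equation}\label{eq:high}
\|K_U^>-\tau(|U|/n,a)I\|\le\epsilon,\qquad
\Bigl\|\sum_{T\ni j,\ |T|\ge p+2}\lambda_{n,|T|}\chi_T\chi_T^\top\Bigr\|\lesssim\frac1n .
\end{equation}
For the second bound, conjugate by the diagonal matrix with entries $x^i_j$ and apply Lemma~\ref{lem:rmt}(b) to the weights $n\lambda_{n,|T|+1}$, $T\not\ni j$.

Put $\|g\|_\lambda^2=\sum_{T\ne\emptyset,\,\lambda_T>0}\hat g(T)^2/\lambda_T$ and $\eta_U=\E[y\mid x_U]$. The function $\eta_U$ is a combination of $O(1)$ characters of degree at most $k$. It satisfies $|\eta_U|\le\theta$, and it equals $\eta$ if $R\subseteq U$.

\begin{lemma}\label{lem:fit}
W.o.p.\ the following hold simultaneously for all regular $U$, both for the full sample and with any one point deleted. The constants may depend on $q$.
\begin{enumerate}
\item[(a)] $\nq{g_b}\lesssim\|b\|/\sqrt m$ for all $b$.
\item[(b)] If $T\subseteq U$ and $|T|\le p$, then
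\[
\nq{g_{\chi_T}-\chi_T}\lesssim n^{|T|}/m,\qquad
\|g_{\chi_T}-\chi_T\|_\lambda\lesssim n^{|T|}/\sqrt m,\qquad
\chi_T^\top H\chi_T\lesssim n^{|T|}.
\]
\item[(c)] $\nq{g_y-\eta_U}\lesssim\sqrt{n^p/m}+\sqrt{m/n^{p+1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rmt}, $\Phi^\top\Phi\succeq(m/2)I$ and $\|K_U^>\|\lesssim1$ for $U=[n]$, also after deleting one point. Both bounds pass to every $U$, because $\Phi$ only loses columns and $K_U^>\preceq O(1)K_{[n]}^>$.

(a) Let $u=Hb$, and let $c$ be the vector of coefficients of $g_b$ of degree at most $p$. Then
\begin{equation}\label{eq:split}
\Phi c+K_U^>u=b,\qquad \hat g_b(T)=\lambda_T\chi_T^\top u\quad(T\neq\emptyset).
\end{equation}
Since $\|u\|\lesssim\|b\|$, we get $\|c\|\lesssim\|b\|/\sqrt m$. Also
\begin{equation}\label{eq:tail}
\sum_{|T|>p}q^{|T|}\hat g_b(T)^2\le\Bigl(\max_{|T|>p}q^{|T|}\lambda_T\Bigr)u^\top K_U^>u\lesssim n^{-p-1}u^\top K_U^>u .
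\end{equation}
This proves (a).

(b) The case $T=\emptyset$ is trivial. Otherwise let $b=\chi_T$ and $w=c-e_T$, so that $\Phi w+K_U^>u=0$. Multiplying by $u^\top$ and using~\eqref{eq:split} and $\one^\top u=0$ gives
\[
E^2:=\sum_{1\le|T'|\le p}w_{T'}^2/\lambda_{T'}+u^\top K_U^>u=-w_T/\lambda_T .
\]
On the other hand, $\|w\|\lesssim\|K_U^>u\|/\sqrt m\lesssim E/\sqrt m$. Hence $E\lesssim n^{|T|}/\sqrt m$ and $\|w\|\lesssim n^{|T|}/m$. The three claims follow from~\eqref{eq:tail}, from $\|g_b-\chi_T\|_\lambda\le E$, and from $\chi_T^\top u=c_T/\lambda_T$.

(c) By (b), it suffices to bound $g_b$ for $b=y-\eta_U$. Given the coordinates in $U$, the entries of $b$ are independent, centered and bounded. The map $b\mapsto c$ has rank $O(n^p)$ and norm $O(m^{-1/2})$. As $p\ge1$, Hanson--Wright gives $\|c\|^2\lesssim n^p/m$ with probability $1-2e^{-n}$. Take a union bound over $U$ and the deleted point, and use~\eqref{eq:tail} for the higher degrees.
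\end{proof}

When $u=H_Uy$, the scores are the quadratic forms in $y$ of the matrices $M=H_UD_{S,j}H_U$. We next extend these matrices to irregular sets.

\begin{lemma}\label{lem:reg}
For $j\in S\subseteq U$ there is a symmetric matrix $\wM$, depending only on $X$ and equivariant under permutations of the features, with the following properties. It equals $H_UD_{S,j}H_U$ when $U$ is regular. It always satisfies $\|\wM\|\lesssim1$. Replacing one point $x^i$ changes it by $O(1)$ in trace norm.
\end{lemma}

\begin{proof}
Let $G$ be the pseudoinverse of $\Pi(K_U+I)\Pi$. Fix a smooth compactly supported $\psi$ with $\psi(t)=1/(1-t)$ on $[0,1/(1+\tau_0/2)]$, and put
\[
\wM=\psi(G)\,GD_{S,j}G\,\psi(G).
\]
For regular $U$ we have $G\psi(G)=H_U$. In all cases, $0\preceq G\preceq I$ and $0\preceq GD_{S,j}G\preceq O(1)G$.

Replacing one point changes $K_U$, $D_{S,j}$ and $G$ by matrices of rank at most two. Thus $G$ and $GD_{S,j}G$ change by $O(1)$ in trace norm. So does $\psi(G)$, by Fourier inversion and the bound $\|e^{\mathrm itG}-e^{\mathrm itG'}\|_1\le|t|\,\|G-G'\|_1$.
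\end{proof}

\begin{lemma}\label{lem:fixed}
Fix $U$, with $|U|\ge n-1$ in the setting of Section~\ref{sec:rank} or $|U|\ge\delta n$ in that of Section~\ref{sec:run}. Let $\tau=\tau(|U|/n,a)$, let $P$ be the orthogonal projector onto the columns of $\Phi$, and let $M_j=HD_{U,j}H$. W.o.p.\ $U$ is regular and the following hold.
\begin{enumerate}
\item[(a)] $H=(I-P)/\tau+O(\epsilon)$ and $He_i=e_i/\tau+O(\epsilon)$. If $\Psi$ consists of $O(n^p)$ fixed distinct characters of degree $p+1$, then $\|H\Psi-\Psi/\tau\|\le\epsilon\sqrt m$.
\item[(b)] $Hy$ is the solution of~\eqref{eq:svm} on $U$.
\item[(c)] There are weights $\omega_T\asymp n^{|T|}/m^2$ for $|T|\le p$, and $\omega_T\asymp n^{-p-1}$ for $|T|=p+1$, such that
\[
\Bigl\|M_j-\sum_{j\in T\subseteq U,\ |T|\le p+1}\omega_T\chi_T\chi_T^\top\Bigr\|_F\le\epsilon\sigma .
\]
Consequently $\|M_j\|_F\asymp\|M_j-M_l\|_F\asymp\sigma$ for $j\ne l$.
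\item[(d)] $\|M_je_i\|\prec\sigma/\sqrt m$ and $(M_j)_{ii}\prec1/n$.
\item[(e)] $|\tr M_j-\mu|\le\epsilon\sigma$ for a deterministic $\mu$ that does not depend on $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:high}, $\lambda_{\min}(K_U)\ge\tau-\epsilon\ge\tau_0-o(1)$.

(a) In the notation of~\eqref{eq:split}, $\|Pu\|\lesssim\|\Phi^\top u\|/\sqrt m\lesssim n^p\|c\|/\sqrt m\le\epsilon\|b\|$. Applying $I-P$ and $P$ to the first equation in~\eqref{eq:split} gives
\begin{equation}\label{eq:c}
\tau u=(I-P)b+O(\epsilon\|b\|),\qquad c=\Phi^\top b/m+O(\epsilon\|b\|/\sqrt m).
\end{equation}
It remains to note that $\|Pe_i\|^2\lesssim n^p/m$, and that $\|P\Psi\|\le\epsilon\sqrt m$ by Lemma~\ref{lem:rmt}(a) applied to $[\Phi\ \Psi]$.

(b) Combine Lemma~\ref{lem:fit}(c), \eqref{eq:hyper} and Observation~\ref{obs:loo}.

(c) Among the characters with $j\in T\subseteq U$, let $\Phi_j$ contain the $O(n^{p-1})$ of degree at most $p$, and $\Psi_j$ the $O(n^p)$ of degree $p+1$. Put $Y=H\Phi_j\operatorname{diag}(\lambda_T)$. By~\eqref{eq:split} and~\eqref{eq:c}, $\|Y-\Phi_j/m\|\le\epsilon/\sqrt m$. By~\eqref{eq:high},
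\begin{equation}\label{eq:M}
M_j=Y\Omega Y^\top+\lambda_{|U|-1,p+1}(H\Psi_j)(H\Psi_j)^\top+O(1/n)
\end{equation}
in operator norm, where $\Omega$ is diagonal with entries $\asymp n^{|T|}$. Replace $Y$ by $\Phi_j/m$ and $H\Psi_j$ by $\Psi_j/\tau$. Bounding each Frobenius norm by the operator norm times the square root of the rank, the total error is
\[
\lesssim\epsilon\,n^{(p-1)/2}\frac{n^p}{m}+\epsilon\,n^{p/2}\frac{m}{n^{p+1}}+\frac{\sqrt m}{n}\le\epsilon\sigma .
\]
For any fixed family of $O(n^p)$ sets, Lemma~\ref{lem:rmt}(a) gives
\begin{equation}\label{eq:iso}
\Bigl\|\sum_Tb_T\chi_T\chi_T^\top\Bigr\|_F\asymp m\|b\|\quad\text{for all }b.
\end{equation}
Counting the sets of sizes $p$ and $p+1$ gives the last assertion.

(d) Observation~\ref{obs:loo}, Lemma~\ref{lem:fit}(a,b) and~\eqref{eq:hyper} give $(H\chi_T)_i\prec\min\{1,n^{|T|}/m\}$ for $T\subseteq U$ with $|T|\le p+1$. Hence $\|Y^\top e_i\|\prec n^{(p-1)/2}/m$ and $\|\Psi_j^\top He_i\|\prec n^{p/2}$. Insert these bounds in~\eqref{eq:M}, together with $\|Y\|\lesssim m^{-1/2}$ and $\|H\Psi_j\|\lesssim\sqrt m$.

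(e) Put $w=He_i/H_{ii}=e_i+O(\epsilon)$. By Observation~\ref{obs:loo}, $M_j^{(i)}=(I-we_i^\top)M_j(I-e_iw^\top)$. By (d), w.o.p.
\[
|\tr M_j-\tr M_j^{(i)}|=\bigl|2w^\top M_je_i-(M_j)_{ii}\|w\|^2\bigr|\le\epsilon\sigma/\sqrt m .
\]
Since $M_j^{(i)}$ does not involve $x^i$, resampling $x^i$ changes $\tr\wM_j$ by at most $\epsilon\sigma/\sqrt m$ w.o.p. The change is always $O(1)$, so the same bound holds in every $L^q$. Burkholder's inequality for the Doob martingale gives $\|\tr\wM_j-\E\tr\wM_j\|_{L^q}\lesssim_q\epsilon\sigma$, with $\epsilon$ independent of $q$. The mean does not depend on $j$, by symmetry.
\end{proof}

\subsection{Gaussian approximation of the scores}

For symmetric matrices define
\[
\langle M,M'\rangle_*=2v^2\sum_{i\ne h}M_{ih}M'_{ih}+4\theta^2v\sum_iM_{ii}M'_{ii}.
\]
The associated norm is equivalent to $\|\cdot\|_F$, and \emph{it does not involve $f$}. Let $(\wM_A)_{A\in\mathcal I}$ be a family of matrices from Lemma~\ref{lem:reg}, with $\Lambda:=\log(2|\mathcal I|)\lesssim n$. Let $Z$ be a centered Gaussian vector, independent of the sample, with covariance $\Gamma_{AA'}=\E\langle\wM_A,\wM_{A'}\rangle_*$. Put
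\[
z_A=\xi^\top\wM_A\xi,\qquad z_A^\circ=v\tr\wM_A+Z_A .
\]

\begin{lemma}\label{lem:gauss}
Let $\varphi:\R^{\mathcal I}\to[0,1]$ be smooth. Suppose that, for $s=1,2,3$, the absolute values of its partial derivatives of order $s$ sum to $O(L^s)$ at every point. Then
\[
|\E\varphi(z)-\E\varphi(z^\circ)|\lesssim L^2\sqrt{m\Lambda}+L^3\Lambda^{3/2}\sum_i\E\max_A\|\wM_Ae_i\|^3 .
\]
\end{lemma}

\begin{proof}
Condition on $X$. Since $\zeta_i^2=v-2\theta\zeta_i$,
\[
Q_A:=z_A-v\tr\wM_A=b_A^\top\zeta+\zeta^\top N_A\zeta .
\]
Here $b_{A,i}=-2\theta(\wM_A)_{ii}$, and $N_A$ has zero diagonal and off-diagonal entries $f(x^i)f(x^h)(\wM_A)_{ih}$. Put $w_A=b_A+N_A\zeta$ and $w_A'=b_A+2N_A\zeta$. Then $Q_A=\sum_i\zeta_iw_{A,i}$, and $Q_A$ is affine in $\zeta_i$ with slope $w'_{A,i}$. Neither $w_{A,i}$ nor $w'_{A,i}$ involves $\zeta_i$.

Evaluate $\varphi$ at $v\tr\wM+\sqrt t\,Q+\sqrt{1-t}\,Z$. Then
\[
\frac{d}{dt}\E\varphi=\frac12\sum_A\E\Bigl[\Bigl(\frac{Q_A}{\sqrt t}-\frac{Z_A}{\sqrt{1-t}}\Bigr)\partial_A\varphi\Bigr].
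\]
Use Gaussian integration by parts for $Z$. For $Q$, use Taylor's formula $\E[\zeta_ig(\zeta_i)]=v\E g'(\zeta_i)+O(\sup|g''|)$ with $g=\sum_Aw_{A,i}\partial_A\varphi$. This yields
\[
\Bigl|\frac{d}{dt}\E\varphi\Bigr|\lesssim L^2\,\E\max_{A,A'}\bigl|v\,w_A^\top w'_{A'}-\Gamma_{AA'}\bigr|+L^3\sum_i\E\max_A\bigl(|w_{A,i}|+|w'_{A,i}|\bigr)^3 .
\]
The variables $w_{A,i}$ and $w'_{A,i}$ are subgaussian at scale $\|\wM_Ae_i\|$, which bounds the second term as claimed.

The conditional mean of $v\,w_A^\top w'_{A'}$ is $\langle\wM_A,\wM_{A'}\rangle_*$. Since $\|N_A\|\lesssim1$ and $\|b_A\|\lesssim\sqrt m$, Hoeffding and Hanson--Wright bound the expected maximal deviation from this mean by $O(\sqrt{m\Lambda})$. Finally, $\langle\wM_A,\wM_{A'}\rangle_*$ changes by $O(1)$ when one point is replaced, by Lemma~\ref{lem:reg}. McDiarmid's inequality bounds its expected maximal deviation from $\Gamma_{AA'}$ by $O(\sqrt{m\Lambda})$. Integrate over $t$ and $X$.
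\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rank} and Proposition~\ref{prop:pos}}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The two terms in~\eqref{eq:sigma} have exponents $(3p-1)/2-a<(p-1)/2$ and $a-(p+2)/2\in(p/2-1,p/2)$. If $p\le2k$, both are less than $k$. If $p=2k+1$, the first is less than $k$, and the second crosses $k$ at $a=2k+3/2$. If $p\ge2k+2$, the second exceeds $k$. So $\sigma\le\epsilon n^k$ in case (i), and $n^k\le\epsilon\sigma$ in case (ii).

Take $U=[n]$. By Observation~\ref{obs:walsh} and Lemma~\ref{lem:fixed}(b), w.o.p.\ the features are ranked by
\[
y^\top M_jy=\eta^\top M_j\eta+2\eta^\top M_j\xi+\xi^\top M_j\xi .
\]
By~\eqref{eq:split}, the first term is $\sum_{T\ni j,\,\lambda_T>0}\lambda_{n-1,|T|}\hat g_\eta(T)^2/\lambda_T^2$. Lemma~\ref{lem:fit}(b) gives $\|g_\eta-\eta\|_\lambda^2\lesssim n^{2k}/m\le\epsilon n^k$. Hence this term is $O(n^k)$ for all $j$, is $\asymp n^k$ if $j$ occurs in a term of degree $k$, and is at most $\epsilon n^k$ if $j\notin R$. By Hoeffding's inequality, the second term is $\prec\|M_j\eta\|\lesssim n^{k/2}$. By Hanson--Wright and Lemma~\ref{lem:fixed}(c,e), $\xi^\top M_j\xi-v\mu\prec\sigma$. This proves (i).

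For (ii), fix a set $J$ of features of bounded size, and use the matrices $(\wM_j)_{j\in J}$. By the above, $y^\top M_jy=z_j+O(\epsilon\sigma)$ w.o.p. By Lemma~\ref{lem:fixed}(e), $z_j^\circ=v\mu+Z_j+O(\epsilon\sigma)$ w.o.p. For $L=O(1/\sigma)$, Lemma~\ref{lem:fixed}(d) bounds the error in Lemma~\ref{lem:gauss} by $O(\sqrt m/\sigma^2)+o(1)$. This tends to zero, because $a>7/2$ implies $3a/2>p+2$.

The vector $(Z_j)_{j\in J}$ is exchangeable, and $\Var(Z_j-Z_l)\gtrsim\sigma^2$ by Lemma~\ref{lem:fixed}(c). Approximate the indicator of a given ordering from above and below by functions that are smooth at scale $t\sigma$. The two Gaussian expectations differ by $O(t)$. Letting $n\to\infty$ and then $t\to0$ shows that the ordering of $J$ by score is asymptotically uniform.

Let $\varrho_j$ be the normalized rank of $j\in R$, and let $b_j\ge0$ be integers. Assign to each $j$ its own $b_j$ irrelevant features. Since the irrelevant features are exchangeable, $\E\prod_j\varrho_j^{b_j}$ is, up to $o(1)$, the probability that each $j$ outranks those assigned to it. This tends to $\prod_j1/(b_j+1)$, the corresponding moment of independent uniform variables.
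\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
(i) By Lemmas~\ref{lem:fixed}(b) and~\ref{lem:fit}(c), the decision function is within $o(1)$ of $\theta f$ in $L^2$.

(ii) For $U=[n]\setminus\{j\}$, Lemma~\ref{lem:fixed}(a,b) gives $2\tau V(U)=\|(I-P)(y-\eta_U)\|^2+o(m)$. By Hanson--Wright and Hoeffding, this is $m(1-\E\eta_U^2)+o(m)$ w.o.p. The number $\E\eta_U^2$ equals $\theta^2$ if $j\notin R$, and is smaller by a positive constant if $j\in R$.

(iii) For $|S|=B$ we have $F_u(S)=\kappa\|u\|^2+\sum_{\emptyset\ne T\subseteq S}W_T$, where $W_T=\lambda_{B,|T|}(\chi_T^\top Hy)^2$ and $H=H_{[n]}$. Consider $T$ with $\lambda_T>0$, since otherwise $W_T=0$. From $\lambda_TH\chi_T\chi_T^\top H\preceq H$ and Hoeffding's inequality, $\sqrt{\lambda_T}\,\chi_T^\top H\xi\prec1$. By Lemma~\ref{lem:fit}(b) and $a>2k$,
\[
\sqrt{\lambda_T}\,\chi_T^\top H\eta=\hat\eta(T)/\sqrt{\lambda_T}+o(1).
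\]
So $W_T\gtrsim n$ if $\hat f(T)\ne0$, and $W_T\prec1$ otherwise. Compared with a set containing $R$, a set that misses a relevant feature loses at least one term of the first kind and gains at most $2^B$ of the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:run}}

Let $U(S)=S$ for \texttt{RFE1} and $U(S)=[n]$ for \texttt{Greedy}. Let $\mathcal I$ be the set of pairs $(S,j)$ with $|S|\ge\delta n$ and $j\in S$. Let $\wM_{S,j}$ be the matrix of Lemma~\ref{lem:reg} with $U=U(S)$, and define $z$, $z^\circ$ and $Z$ as before. Put $\Delta=\sqrt m/n^6$.

For an array $w\in\R^{\mathcal I}$, the \emph{perturbed run on $w$} performs the $n-B$ removals, in the chosen orientation, with the scores $w_A+\Delta G_A$. Here the $G_A$ are independent standard logistic variables. The run reads at most $n^2$ scores, each once.

Let $\varphi(w)$ be the probability of an event determined by the perturbed scores that are read. It is a sum, over elimination sequences, of integrals of products of at most $n^2$ shifted logistic densities, over regions that do not depend on $w$. The logistic density $\phi$ satisfies $|\phi'|\le\phi$ and $|\phi''|,|\phi'''|\lesssim\phi$. Hence $\varphi$ satisfies the hypothesis of Lemma~\ref{lem:gauss} with $L=n^2/\Delta$, and
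\begin{equation}\label{eq:dp}
\varphi(w)\le\exp\bigl(n^2\|w-w'\|_\infty/\Delta\bigr)\,\varphi(w').
\end{equation}

\paragraph{Step 1: the perturbed run on $z$ is almost uniform.}
We have $L=n^8/\sqrt m$, $\Lambda\lesssim n$ and $\|\wM_Ae_i\|\lesssim1$. By Lemma~\ref{lem:gauss}, the records of the perturbed runs on $z$ and $z^\circ$ are at total variation distance
\[
\lesssim L^2\sqrt{mn}+L^3n^{3/2}m\lesssim n^{25.5}/\sqrt m=o(1).
\]
The law of $z^\circ$ does not involve $f$ and is invariant under all permutations of the features. Ties have probability zero. So the elimination sequence of the run on $z^\circ$ is exactly uniform.

\paragraph{Step 2: there are no near ties.}
Fix a chain $[n]=S_0\supset\dots\supset S_t=S$ of single removals, and distinct $j,l\in S$. Put $W_S=Z_{S,j}-Z_{S,l}$. We claim that
\begin{equation}\label{eq:fresh}
\Var\bigl(W_S\mid Z_{S_s,i}:\ s<t,\ i\in S_s\bigr)\gtrsim m/n^4 .
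\end{equation}
For $t=0$ this follows from Lemma~\ref{lem:fixed}(c). For $t\ge1$, let $e$ be the last feature removed and choose $e'\in S\setminus\{j,l\}$. Put $S'=(S\setminus\{e'\})\cup\{e\}$ and $Y=W_S-W_{S'}$.

The variable $Y$ changes sign under each of the transpositions $(j\,l)$ and $(e\,e')$. Every earlier set contains all four features, so each earlier index $(S_s,i)$ is fixed by at least one of the two transpositions. Since $\Gamma$ is permutation invariant, $Y$ is uncorrelated with all the conditioning variables, and hence independent of them. Also $\operatorname{Cov}(W_S,Y)=\frac12\Var Y$. The conditional variance in~\eqref{eq:fresh} is therefore at least $\frac14\Var Y$, and
\[
\Var Y\asymp\E\|\wM_{S,j}-\wM_{S,l}-\wM_{S',j}+\wM_{S',l}\|_F^2 .
\]

For \texttt{RFE1}, the matrix $\wM_{S,j}$ involves only the coordinates in $S$. Extend the process $Z$ by adding $n$ further independent features, keeping the scale $1/n$ in the kernel. Choose $S''$ with $|S''|=|S|$ and $S''\cap S=\{j,l\}$. The sets $T\subseteq S\setminus\{l\}$ of size $p+1$ that contain $j$ occur in the approximation of $M_{S,j}$ given by Lemma~\ref{lem:fixed}(c). They do not occur in those of $M_{S,l}$, $M_{S'',j}$ or $M_{S'',l}$. By~\eqref{eq:iso}, counting these sets and the analogous ones of size $p$ gives $\Var(W_S-W_{S''})\gtrsim\sigma^2$. We can pass from $S$ to $S''$ by at most $n$ swaps, and by symmetry each changes $W$ by a variable of variance $\Var Y$. Hence $\Var Y\gtrsim\sigma^2/n^2\ge m/n^4$.

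For \texttt{Greedy}, the matrix inside the norm is w.o.p.\ $H\bigl(\sum_T\pm\lambda_{|S|-1,|T|}\chi_T\chi_T^\top\bigr)H$ with $H=H_{[n]}$. The sum is over the sets $T\subseteq S\cup S'$ that contain exactly one of $j,l$ and exactly one of $e,e'$. There are $\asymp n^{p-1}$ such sets of size $p+1$. By Lemmas~\ref{lem:rmt}(a) and~\ref{lem:fixed}(a), their contribution has that many singular values of order $m/n^{p+1}\gg1/n$. The smaller sets contribute a matrix of rank $O(n^{p-2})$. The larger sets contribute a matrix of norm $O(1/n)$, by~\eqref{eq:high}. By Weyl's inequalities, $\Var Y\gtrsim n^{p-1}m^2/n^{2p+2}\ge m/n^3$. This proves~\eqref{eq:fresh}.

Whether the run on $z^\circ$ follows the chain is determined by $X$, the $G_A$ and the conditioning variables in~\eqref{eq:fresh}. Given all of these, the difference of the perturbed scores of $j$ and $l$ at $S$ has density $O(n^2/\sqrt m)$. Sum over chains, steps and pairs. The probability that two scores read in the same step differ by less than $\Delta\sqrt n$ is then
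\[
\lesssim n^3\cdot\Delta\sqrt n\cdot n^2/\sqrt m=n^{-1/2}.
\]
By Step 1, this probability is $o(1)$ for the run on $z$ as well.

\paragraph{Step 3: the run visits only well-behaved sets.}
Fix samples $i\ne h$, and let $z'$ be the array obtained by resampling both. Then
\[
z_A-z'_A=\xi^\top(\wM_A-\wM_A')\xi+(\xi-\xi')^\top\wM_A'(\xi+\xi').
\]
Here $\|\wM_A-\wM'_A\|_1\lesssim1$, and $\xi-\xi'$ has at most two nonzero entries. Condition on all the feature vectors, apply Hanson--Wright and Hoeffding, and take a union bound over $\mathcal I$. This gives $\|z-z'\|_\infty\lesssim n$ w.o.p. By~\eqref{eq:dp}, each elimination sequence is then at most twice as likely on $z$ as on $z'$.

Consequently, if an event concerning the original sample and the elimination sequence holds w.o.p.\ for the run on $z'$, it also holds w.o.p.\ for the run on $z$. In the run on $z'$, the original points $x^i$ and $x^h$ are independent of the sequence and of the other samples. We use this twice, with a union bound over $i$ and $h$.

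First, w.o.p.\ $|\langle x_U^i,x_U^h\rangle|\le\sqrt n\log n$ for all $i\ne h$ and all $U=U(S)$ with $S$ visited. Consider $\kappa I$ together with the powers $\ell>2a$ in the series for $K_U$. This matrix has diagonal entries at least $\tau_0$. Its absolute off-diagonal row sums are $O\bigl(m(\log n/\sqrt n)^{\lfloor2a\rfloor+1}\bigr)=o(1)$. The remaining powers are positive semidefinite by the Schur product theorem. Thus $\lambda_{\min}(K_U)\ge\tau_0-o(1)$, and $U$ is regular.

Second, Lemma~\ref{lem:fit}(c) holds for all regular sets at once. In the run on $z'$, the function $g_y^{(i)}$ for the set visited at a given step is independent of $x^i$. By~\eqref{eq:hyper}, w.o.p.\ $|g_y^{(i)}(x^i)-\eta_U(x^i)|\le\epsilon$ for all $i$ and all visited sets, and this transfers to the run on $z$. By Observation~\ref{obs:loo}, the SVM solution at each visited set is $H_Uy$.

\paragraph{Step 4: removing the perturbation.}
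Let $S$ be visited by the perturbed run on $z$, and suppose that $R\subseteq U(S)$. By Step 3, the true score of $j\in S$ is, up to a common term,
\[
z_{S,j}+2\eta^\top M\xi+\eta^\top M\eta,\qquad M=H_UD_{S,j}H_U .
\]
Since $M\preceq O(1)H_U$, Lemma~\ref{lem:fit}(b) gives $\eta^\top M\eta\lesssim n^k$ and $\|M\eta\|\lesssim n^{k/2}$. By Hoeffding's inequality and a union bound over $\mathcal I$, w.o.p.\ $|\eta^\top M\xi|\lesssim n^{(k+1)/2}$ for all regular $U\supseteq R$. So the true scores differ from $z_{S,j}$ by $O(n^k)=o(\Delta)$.

Each logistic variable is independent of the run up to the moment it is read. Hence w.o.p.\ all those read are at most $n^{1/4}$ in absolute value. By Step 2, with probability $1-o(1)$ the perturbed scores in every step are separated by $\Delta\sqrt n$. The true scores then have the same order as the perturbed ones.

By induction, the algorithm follows the perturbed run on $z$ as long as $R\subseteq U(S)$. For \texttt{Greedy} this covers every step. For \texttt{RFE1} it covers every step up to and including the first removal of a relevant feature. By Step 1, the perturbed run can be coupled with a uniformly random ordering so that they agree with probability $1-o(1)$. \qed

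\end{document}
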